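\documentclass[11pt,letterpaper]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.0in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cX}{\mathcal X}
\newcommand{\sT}{\mathsf T}
\newcommand{\sQ}{\mathsf Q}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\wn}[1]{\lVert #1\rVert_{\mathrm w}}

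\begin{document}

\title[Dimension-Free Learning of Semilinear Solution Operators]{Dimension-Free Sup-Norm Learning of Monotone Semilinear Equations through a Segal-Bargmann Representation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the solution operator of $-\cA u+g(\cdot,u)=f$. Here $\cA$ is a sub-Markov generator, $g$ is $C^5$ and strongly increasing in $u$, and $f$ ranges over a ball of any radius in a reproducing kernel Hilbert space with kernel bounded by one. For translation-invariant equations and kernels on $\R^n$ we prove two bounds whose constants are independent of $n$, of $\cA$ and of the kernel. First, one stencil of $L$ points and one network of size $O(L)$ give the solution with error $O(L^{-1/2})$, simultaneously at all points of $\R^n$ and for all inputs in the ball. Second, an unknown equation can be learned from exact input and output functions so that the squared sup-norm prediction errors have a bounded sum along every infinite sequence of inputs. In particular, $K$ independent pairs give sup-norm error $O(K^{-1/2})$. Without translation invariance, both bounds hold at each fixed query point. Neither exponent can be improved uniformly over the class. The learning bound comes from writing the solution operator as a mixture of Segal-Bargmann coherent states with bounded entropy. The constants are large, and we do not claim that the learning rule is computationally efficient.
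\end{abstract}
\maketitle

\section{Introduction}

Consider the semilinear equation
\begin{equation}\label{eq:pde}
\cL u:=-\cA u+g(\cdot,u)=f
\end{equation}
on $\R^n$ or on a domain, where $\cA$ obeys the maximum principle and $g$ increases with $u$. Write $\cG f=u$ for its solution operator. This article answers the following question.
\medskip

{\bf Question}: Suppose that $\cL$ is unknown. Can one build, from $K$ input--output pairs, a neural operator that reads $L$ values of a new input per query point and has sup-norm error $O(K^{-1/2}+L^{-1/2})$, with a constant that does not depend on $n$?
\medskip

The question is prompted by the Segal-Bargmann neural operator of Xu, Castrill\'on-Cand\'as, Kon and Bai \cite{XCKB}. Their goal is a dimension-free bound of order $L^{-1/2}$, uniform in the query point and in the input, and they test their method on $-\Delta u+u+u^3=f$ and $-\Delta u+e^u+u^3=f$ in $\R^5$. Their Theorems 5.4 and 5.5 assume that unbiased, uncorrelated estimates of the transformed input are available at $L$ complex points. The bounds contain the number of retained Hermite modes. The network comes from a universal approximation theorem, so neither its size nor the number of training pairs is controlled.

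There are two obstacles to an unconditional result. Reconstructing $f$ from samples is subject to the curse of dimensionality, so the solution has to be found without recovering the input. Also, for large data the solution is an infinitely nested nonlinear expression in $f$, and a fixed loss at each level of nesting changes the exponent.

Our hypotheses are stated in \S4.1. In brief, $\cA$ is a sub-Markov generator, $g(\cdot,0)=0$, $\partial_ug\geq\mu>0$, and five derivatives of $g$ in $u$ are bounded by $B$ on the relevant interval. The inputs form the ball $\cK$ of radius $R$ in a separable reproducing kernel Hilbert space (RKHS) whose kernel is at most one on the diagonal. No smallness of $B$ or $R$ is required. In the \emph{invariant case}, the equation and the kernel are translation invariant on $\R^n$. Throughout, $C$ denotes a constant that depends only on $\mu$, $B$ and $R$. Under these hypotheses we prove the following.

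(a) In the invariant case, Theorem \ref{thm:probe} gives points $y_1,\dots,y_L$ and a network $\Psi$ of size $O(L)$, depending on the equation and on $\cK$, such that
\begin{equation*}
\sup_{f\in\cK}\ \sup_{x\in\R^n}\bigl|\cG f(x)-\Psi\bigl(f(x+y_1),\dots,f(x+y_L)\bigr)\bigr|\leq CL^{-1/2}.
\end{equation*}

(b) Theorem \ref{thm:latent} gives a probability space $(\Omega,\Pi)$ and features $\Xi_f$, the same for all equations, such that each equation and point $x$ has a probability density $\rho$ with
\begin{equation*}
\cG f(x)=\int\Xi_f\,\rho\,d\Pi,\qquad \int\Xi_f^2\,\rho\,d\Pi\leq C,\qquad \int\rho\log\rho\,d\Pi\leq C\qquad(f\in\cK).
\end{equation*}
Thus the unknown nonlinear equation enters linearly. The density is a mixture of Segal-Bargmann coherent states.

(c) In the invariant case, let $\cA$ and $g$ be unknown. Theorem \ref{thm:learn} gives a rule that forms $\hat\cG_k$ from the first $k$ exact pairs and satisfies
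\begin{equation*}
\sum_{k=1}^\infty\ \sup_{x\in\R^n}\bigl|\hat\cG_{k-1}f^{(k)}(x)-\cG f^{(k)}(x)\bigr|^2\leq C
\end{equation*}
for every sequence $f^{(1)},f^{(2)},\dots$ in $\cK$. No input distribution is assumed. For independent, identically distributed inputs, Corollary \ref{cor:main} answers the Question affirmatively.

(d) For variable coefficients and general domains, (a) and (c) hold at each fixed query point, with probes that depend on that point.

(e) Proposition \ref{prop:lower} shows that neither exponent can be improved with a constant depending only on $\mu,B,R$.
\medskip

Both test equations above are covered in every dimension. The results have three limitations. The constant $C$ is very large when $B/\mu$ is large. The learning rule minimizes an entropy over an infinite set, and we bound only the number of pairs it needs. Finally, the training functions must be known exactly or to a uniform accuracy $\delta$, which adds $O(\delta)$ to each error; we do not bound the size of a grid that achieves this accuracy.

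Unlike in \cite{XCKB}, our $L$ counts real evaluations of $f$, and the stencil moves with $x$. A finite set of fixed sensors could not give (a) on a Sobolev ball, since it misses a bump placed far away.

The rest of the article is arranged as follows. Earlier work is discussed in \S2. In \S3 we recall the Gaussian form of the Segal-Bargmann transform and introduce the norm used in the analysis. The setting and the two algorithms are in \S4, and the error bounds are proved in \S5. Examples and lower bounds are in \S6. The Appendix proves an elementary lemma on activation functions.

\section{Related Work in Neural PDEs and Nonlinear Monte Carlo}

\subsection{Linear equations}
If $\cG$ is linear, then $f\mapsto\cG f(x)$ is an integral. In that case (a) is the classical averaging argument for quadrature in an RKHS \cite{NW}, and (c) follows from online gradient descent \cite{CLW}. Our results show that large monotone nonlinearities leave both rates unchanged.

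\subsection{Monte Carlo methods for nonlinear equations}
Multilevel Picard methods solve semilinear heat equations at cost $\varepsilon^{-2-\delta}$ for every $\delta>0$, with polynomial dependence on the dimension \cite{HJKNW}. For semilinear elliptic equations, Beck, Gonon and Jentzen \cite{BGJ} obtain a cost polynomial in $n$ and $1/\varepsilon$. Branching diffusions give unbiased estimators under smallness conditions \cite{AC}. Syed and Wang \cite{SW} reach cost $\varepsilon^{-2}$ for smooth nested expectations of fixed depth. Grill et al.\ \cite{Grill} reach $\varepsilon^{-4}$, up to logarithms, for smooth discounted Bellman equations; see also \cite{Bell} for the cost at one state.

These works treat one input at one point. In \cite{BGJ}, for example, the supremum over $x$ is outside the expectation. Statement (a) concerns the worst case of a single deterministic stencil over an infinite-dimensional ball and over all of $\R^n$. A union bound does not give this from a pointwise estimate.

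\subsection{Sample complexity of operator learning}
General Lipschitz or $C^k$ operators cannot be learned at any algebraic rate \cite{KLM,BFN}. Algebraic rates are known for holomorphic operators \cite{RWZ} and for dissipative evolution equations \cite{CSW}, with exponents governed by smoothness and spatial dimension. Generalization and parameter bounds that exploit the structure of semilinear parabolic equations appear in \cite{TS,Sch}. Random feature models attain Monte Carlo rates when the target is assumed to lie in the associated RKHS \cite{LN}. Statement (b) proves an entropy version of such an assumption for a class of nonlinear PDEs.

\subsection{Techniques taken from earlier work}
We use multilevel sampling \cite{Hei,Gil} and a randomized level \cite{RG}. Linearizing at a coarser random estimate is the idea of \cite{Grill}. Our norm is a variant of those used for the central limit theorem in Banach spaces \cite{LT}, and \eqref{eq:maxp} below is the layer-by-layer contraction argument of \cite{BM}. Encoding a vector by a shifted Gaussian comes from PAC-Bayes margin bounds \cite{LST}. Entropy as a learning potential goes back to \cite{Csi,KW}. The new steps are to carry out a stochastic Newton iteration in this norm, with probes that never depend on the input, and to convert its sampling cost into an entropy bound.

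\section{The Segal-Bargmann Transform and the Width Norm}

Let $\cH$ be a real separable Hilbert space with orthonormal basis $(h_j)$, and let $G=(G_j)$ be independent standard normal variables. Put $G(h)=\sum_j\langle h,h_j\rangle G_j$. The series converges almost surely for each $h$, and its sum is jointly measurable in $(h,G)$.

\begin{definition}
The \emph{coherent state} at $h\in\cH$ is $\mathsf e_h(G)=\exp(G(h)-\frac12\|h\|^2)$. The \emph{Segal-Bargmann transform} of a square-integrable function $\Phi(G)$ is $h\mapsto\E[\Phi\,\mathsf e_h]$.
\end{definition}

This is the Gaussian form of the transform \cite{Hall}, and we need it only at real $h$. Completing the square shows that $\mathsf e_h$ is a probability density, and that
\begin{equation}\label{eq:cm}
G(f)\sim N\bigl(\langle f,h\rangle,\|f\|^2\bigr)\ \text{ under this density},\qquad \E[\mathsf e_h\log\mathsf e_h]=\tfrac12\|h\|^2 .
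\end{equation}
The $L^2$ norm of a product of $N$ coherent states grows exponentially in $N$, but its entropy grows linearly. For this reason we work with entropy in place of the Fock norm.

Next let $T$ be a finite set, which will index inputs. Extend each $z\in\R^T$ to $T^*=T\cup\{*\}$ by $z(*)=0$, and put $[z]=\max_{s,t\in T^*}|z(s)-z(t)|$. This is a norm, and $\max_t|z(t)|\leq[z]\leq2\max_t|z(t)|$.

A \emph{field} $X$ on a measurable space assigns to each point $y$, measurably, the law of a random vector $X(y)\in\R^T$. Several fields may be defined jointly, and independence then refers to their joint law at each $y$. We write $\E X$ for the deterministic field of means and $\Av_MX$ for the average of $M$ independent draws.

\begin{definition}
The \emph{width norm} of a field is
\begin{equation*}
\wn X=\sup\Bigl(\E\Bigl[\sum_{i=1}^m a_i\xi_iX_i\Bigr]^2\Bigr)^{1/2},
\end{equation*}
where the square brackets denote the norm on $\R^T$. The supremum is over all $m$, all points $y_1,\dots,y_m$ and all $a\in\R^m$ with $\sum a_i^2\leq1$. Here $X_i$ is a draw of $X(y_i)$, the $\xi_i$ are standard normal, and all these variables are independent.
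\end{definition}

The width norm satisfies the triangle inequality for jointly defined fields. It is lower semicontinuous under pointwise convergence of deterministic fields.

\begin{lemma}\label{lem:basic}
Let $X$ be a field.
\begin{enumerate}
\item[(i)] The $L^2$ norm of $[X(y)]$ is at most $\wn X$ for every $y$, and $\wn{\E X}\leq\wn X$.
\item[(ii)] If $Y$ is drawn from any Markov kernel at $y$, then the field $y\mapsto X(Y)$ has norm at most $\wn X$.
\item[(iii)] $\wn{\Av_MX-\E X}\leq3M^{-1/2}\wn X$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), take $m=1$, and use Jensen's inequality for the second claim. For (ii), condition on the points drawn. For (iii), we must bound
\begin{equation*}
\sum_{i\leq m}\sum_{j\leq M}\frac{a_i\xi_i}{M}\bigl(X_{ij}-\E X(y_i)\bigr).
\end{equation*}
Condition on $(\xi_i)$. Symmetrization costs a factor $2$, and replacing the random signs by normal variables costs $\sqrt{\pi/2}$. The squared coefficients have sum $\sum_ia_i^2\xi_i^2/M$, whose mean is at most $1/M$. Finally, $\sqrt{2\pi}<3$.
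\end{proof}

We use the Sudakov-Fernique inequality in the following form \cite[Theorem 3.15]{LT}. Let $\zeta,\zeta'$ be centered Gaussian vectors on a finite set with $\E|\zeta_s-\zeta_t|^2\leq\E|\zeta'_s-\zeta'_t|^2$ for all $s,t$. Then $\E\max_{s,t}|\zeta_s-\zeta_t|^2\leq\E\max_{s,t}|\zeta'_s-\zeta'_t|^2$.

\begin{lemma}\label{lem:comp}
Let fields $Z,X_1,\dots,X_p$ and random scalars $c_1,\dots,c_p\geq0$ be defined jointly, with $c_q$ independent of $X_q$ for each $q$. Suppose that, almost surely at every point,
\begin{equation*}
|Z(s)-Z(t)|\leq\sum_{q=1}^pc_q|X_q(s)-X_q(t)|\qquad(s,t\in T^*).
\end{equation*}
Then $\wn Z\leq\sqrt p\,\sum_q\sup_y\|c_q(y)\|_{L^2}\wn{X_q}$.
\end{lemma}

\begin{proof}
Condition on independent joint draws at $y_1,\dots,y_m$. By Cauchy-Schwarz, the increments of $\sum_ia_i\xi_iZ_i$ are dominated in variance by those of
\begin{equation*}
\sqrt p\,\sum_q\sum_ia_ic_{q,i}\,\xi_{q,i}X_{q,i},
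\end{equation*}
where the $\xi_{q,i}$ are independent standard normal variables. Apply the Sudakov-Fernique inequality, remove the conditioning, and use the triangle inequality in $q$. For fixed $q$, conditioning on $(c_{q,i})_i$ does not change the law of $(X_{q,i})_i$. Hence the second moment of the inner sum is at most $\E\sum_ia_i^2c_{q,i}^2\,\wn{X_q}^2$.
\end{proof}

\section{Neural PDEs and Algorithms}

\subsection{The Problem Setting}
Fix $\mu,B,R>0$ and a measurable space $E$. Put $r_0=R/\mu$.
\medskip

{\bf Assumption E}: Equation \eqref{eq:pde} is \emph{admissible}. This means, first, that the resolvents $\mathcal R_\lambda=(\lambda-\cA)^{-1}$, $\lambda>0$, are nonnegative kernels on $E$ with $\lambda\mathcal R_\lambda1\leq1$. Second, $g(y,r)$ is measurable, is $C^5$ in $r$, and satisfies
\begin{equation*}
g(y,0)=0,\qquad\partial_rg\geq\mu,\qquad|\partial_r^jg(y,r)|\leq B\quad(1\leq j\leq5,\ |r|\leq r_0+1).
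\end{equation*}

{\bf Assumption I}: The input class is $\cK=\{f\in\cH:\|f\|\leq R\}$. Here $\cH$ is a real separable RKHS of measurable functions on $E$ whose kernel satisfies $\kappa(y,y)\leq1$. We write $\kappa_y=\kappa(y,\cdot)$.
\medskip

Both assumptions are in force from now on. In the \emph{invariant case}, $E=\R^n$, the resolvents commute with translations, $g$ does not depend on $y$, and $\kappa(y,y')$ depends only on $y-y'$.

A \emph{solution} is a measurable function with $|u|\leq r_0$ and $u=\mathcal R_\lambda(f+\lambda u-g(\cdot,u))$. By the resolvent identity, this notion does not depend on $\lambda$. We fix $\lambda=2B$ and put $P=\lambda\mathcal R_\lambda$ and $\gamma_0=1-\mu/\lambda$.

Choose a smooth $\chi$ with values in $[0,1]$, equal to one on $[-r_0,r_0]$ and supported in $(-r_0-1,r_0+1)$. Let $\psi(y,\cdot)$ be the $(2r_0+2)$-periodic extension of $\chi\,(1-\partial_rg/\lambda)$, and let $\varphi(y,r)=\int_0^r\psi(y,s)\,ds$. Then $|\psi|\leq\gamma_0$, and $\varphi=r-g/\lambda$ for $|r|\leq r_0$. The equation becomes
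\begin{equation}\label{eq:fix0}
u=P\bigl(f/\lambda+\varphi(\cdot,u)\bigr).
\end{equation}
The right side is a $\gamma_0$-contraction in the sup norm. Since $|f|\leq R$, it preserves the ball of radius $r_0$. So each $f\in\cK$ has exactly one solution, and
\begin{equation}\label{eq:stab}
\|\cG f-\cG f'\|_\infty\leq\mu^{-1}\|f-f'\|_\infty .
\end{equation}
We make $P$ Markov by adding an absorbing state at which $f$, $\kappa_y$, $\varphi$ and $u$ vanish.

The next lemma, proved in the Appendix, replaces $\varphi$ by a fixed dictionary of activation functions.

\begin{lemma}\label{lem:dict}
There are a countable set $\Theta$, a strictly positive probability $\nu_*$ on it, functions $\phi_\theta\in C^3(\R)$, and constants $\gamma<1$ and $b\geq1$, all depending only on $\mu,B,R$, such that
\begin{equation*}
\phi_\theta(0)=0,\qquad|\phi_\theta'|\leq\gamma,\qquad|\phi_\theta''|,|\phi_\theta'''|\leq b .
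\end{equation*}
For every admissible equation there are probabilities $\nu_y\leq C\nu_*$, measurable in $y$, with $\varphi(y,\cdot)=\sum_\theta\nu_y(\theta)\phi_\theta$.
\end{lemma}

A \emph{network} will mean a finite computation graph whose gates are constants, sums, products, medians of three numbers, and the functions $\phi_\theta$ and $\phi'_\theta$.

A \emph{labelled chain} is a Markov kernel $P$ on a measurable space, together with a measurable map $\theta(\cdot)$ from that space to $\Theta$. At a state $y$, the symbol $\phi$ stands for $\phi_{\theta(y)}$. All operations act on $\R^T$ coordinatewise. Given a field $F$ with
\begin{equation}\label{eq:W}
\wn F\leq W:=2R/\lambda,
\end{equation}
let $u$ be the unique bounded solution of
\begin{equation}\label{eq:fix}
u=P\bigl(\E F+\phi(u)\bigr).
\end{equation}
An admissible equation gives a labelled chain on pairs $(y,\theta)$: move $y$ according to $P$, then draw a new label from $\nu$ at the new point. If a coordinate of $\E F$ equals $f/\lambda$, then by Lemma \ref{lem:dict} the same coordinate of $u$ is $\cG f$, whatever the starting label.

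\subsection{The Sampling Algorithm}
The algorithm is a Newton iteration for \eqref{eq:fix}. It maintains an estimate $U_\ell$ of $u$ and an unbiased estimate $S_\ell$ of a linearized residual. Its parameters are positive integers $d,M,J$. Put
\begin{equation*}
M_\ell=4^{\ell+1},\qquad J_\ell=J(\ell+1),\qquad\sT_V(w)=\phi(V)+\phi'(V)(w-V).
\end{equation*}
To draw a field at $y$, start a new path $Y_0=y,Y_1,\dots$ of the chain. Each term of an average has its own path. Every occurrence of a field is a new draw, independent of the others given the states, except that $\sT_V$ uses one draw of $V$ throughout. Once $U_\ell$ is defined, $V_\ell$ denotes the median of three draws of $U_\ell$.
\medskip

{\it Step 0: Initialization.} Let $Z_0=0$ and $Z_{h+1}=\Av_M\bigl((F+\phi(Z_h))(Y_1)\bigr)$. Put
\begin{equation*}
U_0=Z_d,\qquad S_0=\Av_M\Bigl(\bigl(F+\sT_{V_0}(U_0)\bigr)(Y_1)-U_0(Y_0)\Bigr).
\end{equation*}

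{\it Step 1: Transport of the Residual.} With $A_\ell=\phi'(V_\ell)$, put
\begin{equation*}
\Gamma_{\ell,j}=A_\ell(Y_1)\cdots A_\ell(Y_j)\,S_\ell(Y_j)\qquad(j\geq0).
\end{equation*}

{\it Step 2: Correction.} Put
\begin{equation*}
D_\ell=\sum_{j<J_\ell}\Gamma_{\ell,j},\qquad U_{\ell+1}=\Av_{M_\ell}U_\ell+D_\ell .
\end{equation*}

{\it Step 3: The New Residual.} Let $w$ be one draw of $U_{\ell+1}$ at $Y_1$, used in both places below. Put
\begin{equation*}
S_{\ell+1}=\Gamma_{\ell,J_\ell}+\bigl(\sT_{V_{\ell+1}}(w)-\sT_{V_\ell}(w)\bigr)(Y_1).
\end{equation*}

{\it Step 4: Output.} Repeat Steps 1--3 for $\ell=0,1,\dots$, and put $X_0=U_0$ and $X_{\ell+1}=D_\ell$.
\medskip

The \emph{size} of one of these fields is the number of transitions of the chain used in one draw. Let $N_\ell\geq1$ be the size of $X_\ell$. A draw of $X_\ell$ runs the chain along a fixed rooted tree, producing states $Y^1,\dots,Y^{N_\ell}$ at the nodes other than the root. Labels are read only at those nodes, and $F$ is drawn at most once at each of them. Therefore
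\begin{equation}\label{eq:net}
X_\ell=\Psi_\ell\bigl(\theta(Y^1),\dots,\theta(Y^{N_\ell});F(Y^1),\dots,F(Y^{N_\ell})\bigr),
\end{equation}
where, for given labels, $\Psi_\ell$ is a network with $O(N_\ell)$ gates. The tree and the graph of $\Psi_\ell$ depend only on $\ell,d,M,J$. In particular, the states do not depend on $F$. We always use the parameters supplied by Theorem \ref{thm:exp}.

\subsection{The Learning Algorithm}
We treat two problems together. In the \emph{pointwise problem}, the unknown equation is any admissible one and the query set is $\cX=\{x_0\}$. In the \emph{invariant problem}, we are in the invariant case, only invariant equations are considered, $\cX=\R^n$ and $x_0=0$. Write $\|v\|_\cX=\sup_{x\in\cX}|v(x)|$.

The learner knows $\cH,\mu,B,R$ and an accuracy $\delta\geq0$. For an input $f^{(k)}\in\cK$ it receives $\tilde f^{(k)}\in\cK$ and a function $\tilde u^{(k)}$ on $\cX$ with
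\begin{equation}\label{eq:data}
\|\tilde f^{(k)}-f^{(k)}\|_\infty\leq\delta,\qquad\|\tilde u^{(k)}-\cG f^{(k)}\|_\cX\leq\delta .
\end{equation}

{\it Step 1: Features.} Let $p_\ell=c\,2^{-\ell}/N_\ell$, where $c\in[\frac12,N_0]$ makes $\sum_{\ell\geq0}p_\ell=1$. Under the reference measure $\Pi$, draw $\ell$ with probability $p_\ell$. Then draw, independently, labels $\theta^1,\dots,\theta^{N_\ell}$ from $\nu_*$ and copies $G^1,\dots,G^{N_\ell}$ of $G$. Put
\begin{equation*}
\Xi_f=p_\ell^{-1}\Psi_\ell\bigl(\theta^1,\dots,\theta^{N_\ell};G^1(f)/\lambda,\dots,G^{N_\ell}(f)/\lambda\bigr).
\end{equation*}

{\it Step 2: Densities.} To an admissible equation $\cL$ and a point $x$ associate the probability density
\begin{equation*}
\rho_{\cL,x}=\E_Y\prod_{i=1}^{N_\ell}\frac{\nu_{Y^i}(\theta^i)}{\nu_*(\theta^i)}\,\mathsf e_{\kappa_{Y^i}}(G^i).
\end{equation*}
Here $(Y^i)$ is the unlabelled chain of $\cL$, started at $x$ and run along the tree of level $\ell$.
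\medskip

{\it Step 3: Candidates.} The space $L^1(\Pi)$ is separable. Fix a countable $L^1$-dense subset of the densities $\rho_{\cL,x_0}$ of the equations under consideration. Let $\cC$ be the set of its finite convex combinations with rational weights, and enumerate $\cC$. For $\rho\in\cC$, let $\cG_\rho$ be the corresponding convex combination of solution operators.
\medskip

{\it Step 4: Minimum Entropy.} Put $\delta'=\delta(1+1/\mu)$ and $\Ent\rho=\int\rho\log\rho\,d\Pi$. For $k\geq0$ let
\begin{equation*}
\cC_k=\bigl\{\rho\in\cC:\|\cG_\rho\tilde f^{(j)}-\tilde u^{(j)}\|_\cX\leq\delta'+2^{-j}\text{ for }1\leq j\leq k\bigr\},\qquad\iota_k=\inf_{\cC_k}\Ent .
\end{equation*}
Let $\rho_k$ be the first element of $\cC_k$ with $\Ent\rho_k\leq\iota_k+2^{-k}$. Output $\hat\cG_k=\cG_{\rho_k}$.

\section{$L^\infty$-Convergence with Dimension-Free Constants}

\subsection{Convergence of the Sampling Algorithm}
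In this subsection the labelled chain and the set $T$ are arbitrary, and $F$ satisfies \eqref{eq:W}.

Lemma \ref{lem:comp} with $p=1$ gives $\wn{\phi(X)}\leq\gamma\wn X$. Lemma \ref{lem:basic} gives $\wn{Pv}\leq\wn v$ for deterministic $v$. Let $u_0=0$ and $u_{h+1}=P(\E F+\phi(u_h))$ be the Picard iterates. Then $\wn{u_{h+1}}\leq W+\gamma\wn{u_h}$, and the same recursion holds for $Z_h$. We obtain a maximum principle for the width norm:
\begin{equation}\label{eq:maxp}
\wn{u_h},\ \wn{Z_h},\ \wn u\ \leq\ W/(1-\gamma).
\end{equation}

\begin{lemma}\label{lem:calc}
Put $\beta=(1+\gamma)/2$.
\begin{enumerate}
\item[(i)] If $\omega$ is $\phi$ or $\phi'$ and $v$ is deterministic, then $\wn{\omega(v+e)-\omega(v)}\leq C(1+\wn v)\wn e$ for every field $e$. In particular, $\wn{\phi'(X)}\leq C(1+\wn X)$.
\item[(ii)] If $X$ and $X'$ are independent, then $\wn{XX'}\leq3\wn X\wn{X'}$.
\item[(iii)] Let $A^1,\dots,A^j$ be fields with coordinates bounded by $\gamma$ and with $\wn{A^i}\leq\alpha$. If the draws are independent given the path, then
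\begin{equation*}
\wn{A^1(Y_1)\cdots A^j(Y_j)S(Y_j)}\leq C(1+\alpha)\beta^j\wn S .
\end{equation*}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The function $\omega(v+e)-\omega(v)$ vanishes at $(0,0)$. Its derivative in $e$ is bounded by $b$, and its derivative in $v$ by $b|e|$. So its increment between $s,t\in T^*$ is at most $b|e(s)-e(t)|+b[e]\,|v(s)-v(t)|$, and Lemma \ref{lem:comp} applies. For the last claim take $v=0$. The field $\phi'(0)$ is constant on $T$ and so has norm at most one.

(ii) The increment is at most $[X']\,|X(s)-X(t)|+[X]\,|X'(s)-X'(t)|$. Apply Lemma \ref{lem:comp}.

(iii) Regard the product first as a field on the space of paths. Its increment is at most
\begin{equation*}
\gamma^j|S(s)-S(t)|+\gamma^{j-1}[S]\sum_{i\leq j}|A^i(s)-A^i(t)|.
\end{equation*}
Lemma \ref{lem:comp} bounds its norm by $\sqrt{j+1}\,(\gamma^j+j\alpha\gamma^{j-1})\wn S$. Now draw the path and use Lemma \ref{lem:basic}(ii).
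\end{proof}

Newton's method needs a quadratic bound on the linearization error, whereas the width norm controls only second moments. The median closes this gap, because it is bounded by any two of its three arguments.

\begin{lemma}\label{lem:med}
Suppose that $\wn{U-u}\leq\varepsilon$. Let $V$ be the median of three independent draws of $U$, and put $\sQ_V=\phi(u)-\sT_V(u)$. Then $\wn{V-u}\leq C\varepsilon$ and $\wn{\sQ_V}\leq C\varepsilon^2$.
\end{lemma}

\begin{proof}
Let $e_1,e_2,e_3$ be the errors of the three draws. Their median is $e=V-u$, so
\begin{equation*}
|e(s)-e(t)|\leq\sum_q|e_q(s)-e_q(t)|.
\end{equation*}
Lemma \ref{lem:comp} gives the first bound. The number $e^*=\max_t|e(t)|$ is at most the second largest of $[e_1],[e_2],[e_3]$. Hence
\begin{equation*}
e^*\leq c_q:=\sum_{q'\neq q}[e_{q'}]\quad(q=1,2,3),\qquad(e^*)^2\leq c_0:=\sum_{q<q'}[e_q][e_{q'}].
\end{equation*}
For $q=1,2,3$, the variable $c_q$ is independent of $e_q$ and $\|c_q\|_{L^2}\leq2\varepsilon$. By independence, $\|c_0\|_{L^2}\leq3\varepsilon^2$.

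We have $\sQ_V=\phi(u)-\phi(u+e)+\phi'(u+e)e$. Its derivative in $e$ is $\phi''(u+e)e$, which is bounded by $b|e|$. Its derivative in $u$ is $\phi'(u)-\phi'(u+e)+\phi''(u+e)e$, which is bounded by $be^2$. Therefore
\begin{equation*}
|\sQ_V(s)-\sQ_V(t)|\leq b\sum_{q=1}^3c_q|e_q(s)-e_q(t)|+b\,c_0|u(s)-u(t)|.
\end{equation*}
Lemma \ref{lem:comp} and \eqref{eq:maxp} give the second bound.
\end{proof}

\begin{theorem}\label{thm:exp}
There are $d,M,J$, depending only on $\mu,B,R$, such that for every labelled chain, every finite $T$ and every $F$ satisfying \eqref{eq:W},
\begin{equation*}
u=\sum_{\ell\geq0}\E X_\ell,\qquad\wn{X_\ell}\leq C\,4^{-\ell}N_\ell^{-1/2}.
\end{equation*}
\end{theorem}

\begin{proof}
Write $m_\ell=\E U_\ell$, $s_\ell=\E S_\ell$, $\varepsilon_\ell=\wn{U_\ell-u}$ and $\sigma_\ell=\wn{S_\ell}$. All these norms are finite by the preceding lemmas. In the first three parts of the proof, the constants do not depend on $d,M,J$.
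\medskip

\emph{The means.} On bounded deterministic fields define the affine map $\cN_\ell$ and its linear part $\cM_\ell$ by
\begin{equation*}
\cN_\ell v=P\bigl(\E F+\E\sT_{V_\ell}(v)\bigr),\qquad\cM_\ell v=P\bigl((\E A_\ell)v\bigr).
\end{equation*}
We claim that
\begin{equation}\label{eq:inv}
s_\ell=\cN_\ell m_\ell-m_\ell .
\end{equation}
For $\ell=0$ this holds because $\sT_V(w)$ is affine in $w$ and the draws are independent. Suppose that it holds for $\ell$. The Markov property gives $\E\Gamma_{\ell,j}=\cM_\ell^js_\ell$, so $m_{\ell+1}=m_\ell+\sum_{j<J_\ell}\cM_\ell^js_\ell$. Telescoping gives
\begin{equation}\label{eq:tel}
\cN_\ell m_{\ell+1}-m_{\ell+1}=\cM_\ell^{J_\ell}s_\ell .
\end{equation}
By Step 3, $s_{\ell+1}=\cM_\ell^{J_\ell}s_\ell+\cN_{\ell+1}m_{\ell+1}-\cN_\ell m_{\ell+1}$. With \eqref{eq:tel}, this is \eqref{eq:inv} for $\ell+1$.

Equation \eqref{eq:fix} can be written $u=\cN_\ell u+P\E\sQ_{V_\ell}$. Combining this with \eqref{eq:inv} and \eqref{eq:tel}, and using that $\cM_\ell$ has sup-norm at most $\gamma$, we get
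\begin{gather}
s_0=(I-\cM_0)(u-m_0)-P\E\sQ_{V_0},\label{eq:s0}\\
u-m_{\ell+1}=\sum_{j\geq J_\ell}\cM_\ell^js_\ell+\sum_{j\geq0}\cM_\ell^jP\E\sQ_{V_\ell}.\label{eq:bias}
\end{gather}

\emph{One step.} There is $C_1\geq1$ such that, whenever $\varepsilon_\ell\leq1$,
\begin{align}
\wn{D_\ell}&\leq C_1\sigma_\ell,\label{eq:a}\\
\wn{u-m_{\ell+1}}&\leq C_1\bigl(\beta^{J_\ell}\sigma_\ell+\varepsilon_\ell^2\bigr),\label{eq:b}\\
\sigma_{\ell+1}&\leq C_1\bigl(\beta^{J_\ell}\sigma_\ell+\varepsilon_\ell^2+\varepsilon_{\ell+1}^2\bigr).\label{eq:c}
\end{align}
Indeed, Lemmas \ref{lem:med} and \ref{lem:calc}(i) give $\wn{A_\ell}\leq C$. Lemma \ref{lem:calc}(iii) then gives $\wn{\Gamma_{\ell,j}}\leq C\beta^j\sigma_\ell$ and $\wn{\cM_\ell^jv}\leq C\beta^j\wn v$. This proves \eqref{eq:a}. With \eqref{eq:bias} and Lemma \ref{lem:med}, it also proves \eqref{eq:b}. For \eqref{eq:c}, use the identity
\begin{equation}\label{eq:T}
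\sT_V(w)=\phi(u)-\sQ_V+\phi'(V)(w-u).
\end{equation}
It shows that
\begin{equation*}
\sT_{V_{\ell+1}}(w)-\sT_{V_\ell}(w)=\sQ_{V_\ell}-\sQ_{V_{\ell+1}}+\bigl(\phi'(V_{\ell+1})-\phi'(V_\ell)\bigr)(w-u).
\end{equation*}
The two factors in the last term are independent. The first has norm at most $C(\varepsilon_\ell+\varepsilon_{\ell+1})$, by Lemma \ref{lem:calc}(i) with $v=u$, and the second has norm $\varepsilon_{\ell+1}$. Lemmas \ref{lem:calc}(ii) and \ref{lem:med} now give \eqref{eq:c}.
\medskip

\emph{The start.} We show that for every $\eta\in(0,1)$ there are $d$ and $M$, depending only on $\eta,\mu,B,R$, with
\begin{equation}\label{eq:start}
\varepsilon_0\leq\eta,\qquad\sigma_0\leq\eta^2.
\end{equation}
We have $u-u_{h+1}=P(a_h(u-u_h))$, where $a_h=\int_0^1\phi'(u_h+\tau(u-u_h))\,d\tau$. The coordinates of $a_h$ are bounded by $\gamma$, and $\wn{a_h}\leq C$. Lemma \ref{lem:calc}(iii) gives $\wn{u-u_d}\leq C\beta^d$. Next,
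\begin{equation*}
Z_{h+1}-u_{h+1}=(Z_{h+1}-\E Z_{h+1})+P\E\bigl(\phi(Z_h)-\phi(u_h)\bigr).
\end{equation*}
By \eqref{eq:maxp} and Lemmas \ref{lem:basic}(iii) and \ref{lem:calc}(i), this has norm at most $CM^{-1/2}+C\wn{Z_h-u_h}$. Hence $\varepsilon_0\leq C\beta^d+C^dM^{-1/2}$.

Suppose that $\varepsilon_0\leq1$. By \eqref{eq:T}, the field averaged in $S_0$ has norm at most $C$. By \eqref{eq:s0}, $\wn{s_0}\leq C\varepsilon_0$. So $\sigma_0\leq C(\varepsilon_0+M^{-1/2})$. Choosing first $d$ and then $M$ large gives \eqref{eq:start}.
\medskip

\emph{The induction.} Put $q_\ell=(M_0\cdots M_{\ell-1})^{-1/2}=2^{-\ell(\ell+1)/2}$ and $q_{-1}=1$. Let
\begin{equation*}
t_\ell=q_{\ell-1}^2/q_{\ell+1}=2^{(-\ell^2+5\ell+2)/2},\qquad\Sigma=\sum_{\ell\geq0}t_\ell<\infty .
\end{equation*}
Choose $J$ with $C_1\beta^J\leq1/8$. Then $C_1\beta^{J_\ell}q_{\ell-1}^2\leq\frac12q_\ell^2$ for all $\ell\geq0$. Put $\Lambda=64C_1$ and $\eta=((3C_1+1)\Lambda\Sigma)^{-1}\leq1/4$, and choose $d,M$ as in \eqref{eq:start}. We claim that
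\begin{equation}\label{eq:ind}
\varepsilon_\ell\leq4\eta q_\ell,\qquad\sigma_\ell\leq\Lambda\eta^2q_{\ell-1}^2 .
\end{equation}
This holds for $\ell=0$. Assume it up to $\ell$. Unrolling Step 2 writes $U_{\ell+1}$ as an average of $q_{\ell+1}^{-2}$ draws of $U_0$ plus, for each $i\leq\ell$, an average of $q_{i+1}^2/q_{\ell+1}^2$ draws of $D_i$. Apply Lemma \ref{lem:basic}(iii) to $U_0-u$ and to each $D_i$. With \eqref{eq:a}, this gives
\begin{equation*}
\wn{U_{\ell+1}-m_{\ell+1}}\leq3q_{\ell+1}\Bigl(\varepsilon_0+\sum_{i\leq\ell}\frac{\wn{D_i}}{q_{i+1}}\Bigr)\leq3q_{\ell+1}\bigl(\eta+C_1\Lambda\Sigma\eta^2\bigr).
\end{equation*}
By \eqref{eq:b},
\begin{equation*}
\wn{u-m_{\ell+1}}\leq(\tfrac12\Lambda+16C_1)\eta^2q_\ell^2\leq\Lambda\Sigma\eta^2q_{\ell+1}.
\end{equation*}
Adding the two bounds gives $\varepsilon_{\ell+1}\leq4\eta q_{\ell+1}$. Then \eqref{eq:c} gives $\sigma_{\ell+1}\leq(\frac12\Lambda+32C_1)\eta^2q_\ell^2=\Lambda\eta^2q_\ell^2$. This proves \eqref{eq:ind}.

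It follows that $m_\ell\to u$, which is the asserted expansion. It also follows that $\wn{X_{\ell+1}}\leq Ct_\ell\,q_{\ell+1}$.
\medskip

\emph{The sizes.} Let $n_\ell$ and $n'_\ell$ be the sizes of $U_\ell$ and $S_\ell$. The size of $\Gamma_{\ell,j}$ is $j+3jn_\ell+n'_\ell$. Step 3 therefore gives
\begin{equation*}
n'_{\ell+1}\leq4n_{\ell+1}+8J_\ell n_\ell+n'_\ell .
\end{equation*}
Since $n_{\ell+1}\geq M_\ell n_\ell$, we get $n'_{\ell+1}/n_{\ell+1}\leq4+2J+\frac14n'_\ell/n_\ell$. Hence $n'_\ell\leq Cn_\ell$. Step 2 now gives $n_{\ell+1}\leq(M_\ell+CJ_\ell^2)n_\ell$. Because $\sum_\ell J_\ell^2/M_\ell<\infty$, we conclude that $N_\ell\leq n_\ell\leq Cq_\ell^{-2}$. Thus
\begin{equation*}
N_{\ell+1}^{1/2}\wn{X_{\ell+1}}\leq Ct_\ell\leq C4^{-\ell-1}.
\end{equation*}
Finally, $N_0^{1/2}\wn{X_0}\leq C$ by \eqref{eq:maxp}.
\end{proof}

\subsection{$L^\infty$-Convergence with $L$ Probes}

\begin{theorem}\label{thm:probe}
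Under Assumptions E and I, let $\cG$ be the solution operator of an admissible equation, or a finite convex combination of such operators. Let $x\in E$ and $L\geq1$. There are random points $Y^1,\dots,Y^L$ and a random network $\Psi$ with at most $CL$ gates, whose joint law does not depend on $\cH$, such that
\begin{equation}\label{eq:probe}
\E\sup_{f\in\cK}\bigl|\cG f(x)-\Psi\bigl(f(Y^1),\dots,f(Y^L)\bigr)\bigr|^2\leq\frac CL .
\end{equation}
In the invariant case, the points and network obtained for $x=0$ satisfy
\begin{equation}\label{eq:probe2}
\E\sup_{f\in\cK}\ \sup_{x\in\R^n}\bigl|\cG f(x)-\Psi\bigl(f(x+Y^1),\dots,f(x+Y^L)\bigr)\bigr|^2\leq\frac CL .
\end{equation}
In particular, each bound holds without the expectation for some deterministic points and network.
\end{theorem}

\begin{proof}
Take the disjoint union of the labelled chains of the equations in the combination. Let $T\subset\cK$ be finite and put $F(y)=(f(y)/\lambda)_{f\in T}$. By the reproducing property,
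\begin{equation*}
\Bigl[\sum_ia_i\xi_iF(y_i)\Bigr]\leq\frac{2R}\lambda\Bigl\|\sum_ia_i\xi_i\kappa_{y_i}\Bigr\| .
\end{equation*}
The Hilbert norm on the right has second moment $\sum_ia_i^2\kappa(y_i,y_i)\leq1$. So \eqref{eq:W} holds.

Start each draw of $X_\ell$ at $x$, in a component chosen at random according to the weights of the combination. By Lemma \ref{lem:basic}(ii), the bound of Theorem \ref{thm:exp} still holds, and the means now sum to $(\cG f(x))_{f\in T}$.

Put $\alpha_\ell=2^{-\ell-1}L/N_\ell$ and define
\begin{equation*}
\hat u=\sum_{\ell:\ \alpha_\ell\geq1}\Av_{\lfloor\alpha_\ell\rfloor}X_\ell .
\end{equation*}
This uses at most $\sum_\ell\alpha_\ell N_\ell=L$ nodes. By \eqref{eq:net} it has the required form. A node at the absorbing state supplies the constant $0$, and unused probes are arbitrary.

If $\alpha_\ell\geq1$, level $\ell$ contributes an error of width norm at most $3(2/\alpha_\ell)^{1/2}\wn{X_\ell}$. If $\alpha_\ell<1$, the omitted mean obeys the same bound. The sum of these bounds is at most $CL^{-1/2}\sum_\ell2^{-3\ell/2}$. Lemma \ref{lem:basic}(i) gives \eqref{eq:probe} with $T$ in place of $\cK$.

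The points and the network do not depend on $T$. Let $T$ increase to a countable dense subset of $\cK$ and use monotone convergence. Both terms in \eqref{eq:probe} are continuous in $f$, so \eqref{eq:probe} follows. In the invariant case, $f(x+\cdot)\in\cK$ and $\cG f(x)=\cG(f(x+\cdot))(0)$, which gives \eqref{eq:probe2}.
\end{proof}

\subsection{$L^\infty$-Convergence of the Learned Operator}

\begin{theorem}\label{thm:latent}
Under Assumptions E and I, there is $C_2=C_2(\mu,B,R)$ with the following property. For every admissible $\cL$, every $x\in E$ and every $f\in\cK$, the density $\rho=\rho_{\cL,x}$ satisfies
\begin{equation*}
\cG f(x)=\int\Xi_f\,\rho\,d\Pi,\qquad\int\Xi_f^2\,\rho\,d\Pi\leq C_2,\qquad\Ent\rho\leq C_2 .
\end{equation*}
\end{theorem}

\begin{proof}
To sample from $\rho\,d\Pi$, draw $\ell$ with probability $p_\ell$ and run the chain from $x$ along the tree. Then draw $\theta^i$ from $\nu_{Y^i}$ and $G^i$ from the density $\mathsf e_{\kappa_{Y^i}}$, independently. By \eqref{eq:cm} and the reproducing property, the variables $G^i(f)$ are then independent with laws $N(f(Y^i),\|f\|^2)$.

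Take $T$ to be a single point and $F(y)=(f(y)+\|f\|\xi)/\lambda$, with $\xi$ standard normal. Then $\E F=f/\lambda$ and $\wn F\leq\sqrt2R/\lambda\leq W$. By \eqref{eq:net}, the conditional law of $\Xi_f$ given $\ell$ is that of $X_\ell(x)/p_\ell$ for this field. Theorem \ref{thm:exp} gives
\begin{equation*}
\int\Xi_f^2\,\rho\,d\Pi\leq\sum_\ell\frac{C\,16^{-\ell}}{p_\ell N_\ell}\leq C,\qquad\int\Xi_f\,\rho\,d\Pi=\sum_\ell\E X_\ell(x)=\cG f(x).
\end{equation*}
Entropy is convex, and it is additive over independent coordinates. Each label contributes at most $\log C$ by Lemma \ref{lem:dict}. Each coherent state contributes at most $\frac12$ by \eqref{eq:cm}. Therefore
\begin{equation*}
\Ent\rho\leq\sum_\ell p_\ell N_\ell\bigl(\log C+\tfrac12\bigr)\leq2N_0\bigl(\log C+\tfrac12\bigr).\qedhere
\end{equation*}
\end{proof}

\begin{theorem}\label{thm:learn}
Under Assumptions E and I, consider either the pointwise or the invariant problem. For every sequence $f^{(1)},f^{(2)},\dots$ in $\cK$ and all data satisfying \eqref{eq:data}, the learning algorithm is well defined and
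\begin{equation*}
\sum_{k=1}^K\bigl\|\hat\cG_{k-1}f^{(k)}-\cG f^{(k)}\bigr\|_\cX^2\leq C(1+K\delta^2)\qquad\text{for all }K\geq1 .
\end{equation*}
\end{theorem}

\begin{proof}
The conclusions of Theorem \ref{thm:latent} pass to convex combinations. Let $\rho,\rho'$ be two finite convex combinations of the densities $\rho_{\cL,x_0}$ under consideration, and put
\begin{equation*}
\mathsf d(\rho,\rho')=\int\frac{(\rho-\rho')^2}{\rho+\rho'}\,d\Pi\leq\|\rho-\rho'\|_{L^1},
\end{equation*}
with $0/0=0$. By Cauchy-Schwarz, $|\int\Xi_f(\rho-\rho')\,d\Pi|^2\leq2C_2\,\mathsf d(\rho,\rho')$ for all $f\in\cK$. In the invariant problem, apply this to all translates of $f$. In both problems we obtain
\begin{equation}\label{eq:key}
\sup_{f\in\cK}\|\cG_\rho f-\cG_{\rho'}f\|_\cX^2\leq2C_2\,\mathsf d(\rho,\rho').
\end{equation}

By \eqref{eq:stab}, the true operator fits each observed pair within $\delta'$. Its density is an $L^1$ limit of elements of $\cC$, so \eqref{eq:key} shows that every $\cC_k$ is nonempty. The sets $\cC_k$ decrease and are closed under midpoints. Hence $0\leq\iota_0\leq\iota_1\leq\dots\leq C_2$.

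Between two numbers $v,v'\geq0$, the function $s\log s$ has second derivative at least $1/(v+v')$. Consequently
\begin{equation*}
\tfrac18\,\mathsf d(\rho_{k-1},\rho_k)\leq\tfrac12\Ent\rho_{k-1}+\tfrac12\Ent\rho_k-\Ent\frac{\rho_{k-1}+\rho_k}2 .
\end{equation*}
The midpoint lies in $\cC_{k-1}$, so its entropy is at least $\iota_{k-1}$. It follows that
\begin{equation}\label{eq:sum}
\mathsf d(\rho_{k-1},\rho_k)\leq4(\iota_k-\iota_{k-1})+12\cdot2^{-k},\qquad\sum_{k\geq1}\mathsf d(\rho_{k-1},\rho_k)\leq4C_2+12 .
\end{equation}

Since $\rho_k\in\cC_k$, the bounds \eqref{eq:stab} and \eqref{eq:data} give $\|\hat\cG_kf^{(k)}-\cG f^{(k)}\|_\cX\leq2\delta'+2^{-k}$. With \eqref{eq:key},
\begin{equation*}
\|\hat\cG_{k-1}f^{(k)}-\cG f^{(k)}\|_\cX\leq\bigl(2C_2\,\mathsf d(\rho_{k-1},\rho_k)\bigr)^{1/2}+2\delta'+2^{-k}.
\end{equation*}
Square, sum over $k$, and use \eqref{eq:sum}.
\end{proof}

We can now answer the Question.

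\begin{corollary}\label{cor:main}
Under Assumptions E and I, consider the invariant case with $\cA$ and $g$ unknown. Let $f^{(1)},\dots,f^{(K)},f$ be independent with any common Borel law on $\cK$. From the exact pairs $(f^{(k)},\cG f^{(k)})$ one can select points $y_1,\dots,y_L$ and a network $\Psi$ with at most $CL$ gates such that
\begin{equation*}
\Bigl(\E\sup_{x\in\R^n}\bigl|\cG f(x)-\Psi\bigl(f(x+y_1),\dots,f(x+y_L)\bigr)\bigr|^2\Bigr)^{1/2}\leq C\bigl(K^{-1/2}+L^{-1/2}\bigr).
\end{equation*}
For a general admissible equation, the same bound holds for $\cG f(x_0)-\Psi(f(y_1),\dots,f(y_L))$ at each fixed $x_0$. In that case the training solutions are needed only at $x_0$.
\end{corollary}

\begin{proof}
Each $\rho_k$ is a measurable function of the first $k$ inputs, because $\cC$ is countable and the misfits are continuous in the inputs. Since $f^{(k)}$ is independent of $\rho_{k-1}$, it may be replaced by $f$ in the expectation of the $k$th term of Theorem \ref{thm:learn}. Let $\bar\rho=K^{-1}\sum_{k=1}^K\rho_{k-1}\in\cC$. By convexity,
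\begin{equation*}
\E\|\cG_{\bar\rho}f-\cG f\|_\cX^2\leq C/K .
\end{equation*}
For every $\rho\in\cC$, fix in advance deterministic points and a network for $\cG_\rho$ by Theorem \ref{thm:probe}. Output those belonging to $\bar\rho$, and use the triangle inequality.
\end{proof}

\section{Examples and Optimality}

\subsection{Nonlinear elliptic equations in every dimension}
For $\cA=\Delta$, a transition of $P$ is $y\mapsto y+\sqrt{2\tau}\,\xi$, where $\tau$ is exponential with rate $\lambda$ and $\xi$ is standard normal in $\R^n$. The equation $-\Delta u+u+u^3=f$ is admissible with $\mu=1$. The equation $-\Delta u+e^u+u^3=1+f$ is admissible with $g(r)=e^r-1+r^3$ and $\mu=11/12$, since
\begin{equation*}
e^r+3r^2\geq1+r+3r^2\geq11/12 .
\end{equation*}
In both cases $B$ depends only on $R$. The constants in \S5 therefore depend only on $R$.

The invariant case also contains constant-coefficient diffusions with drift, which may be degenerate, and fractional Laplacians. The pointwise statements apply to the generator of any diffusion process with variable coefficients, killed or reflected at a boundary. The Darcy coefficient map and the Burgers equation studied in \cite{XCKB} are not of the form \eqref{eq:pde}, and we make no claim about them.

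\subsection{Input classes}
Assumption I holds in invariant form for $H^s(\R^n)$ with $s>n/2$, once the norm is scaled so that $\kappa(y,y)=1$. It also holds for $\kappa(y,y')=e^{-a|y-y'|^2/2}$ with any $a>0$. The latter space consists of the real functions $\Phi(y)e^{-a|y|^2/2}$ with $\Phi$ in the Bargmann-Fock space $\mathcal F_a^2(\mathbb C^n)$, and its norm is the Fock norm of $\Phi$.

\begin{remark}
Let $f(y)=\int e^{i\zeta\cdot y}\,d\mathfrak m(\zeta)$ be real, where the measure $\mathfrak m$ has total variation at most $R$. Any real superposition of Gaussian wave packets of height one and total weight at most $R$ is of this form. Then $f\in\cK$ for the invariant kernel whose spectral measure is $|\mathfrak m|$, normalized to mass one. The law of the stencil in Theorem \ref{thm:probe} does not depend on $\cH$. So, for an invariant equation, the same random stencil has expected sup-norm error at most $CL^{-1/2}$ for each such $f$.
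\end{remark}

\subsection{Lower bounds}
The examples below are linear, with $\mu=B=R=1$. The input space depends on $L$ or $K$. They show that the rates are optimal uniformly over our class; a particular fixed space may allow faster rates.

\begin{proposition}\label{prop:lower}
\begin{enumerate}
\item[(i)] For every $L$ there is an invariant example in which every deterministic rule using $L$ values of $f$ has error at least $1/(38\sqrt L)$ at $x=0$, for some $f\in\cK$.
\item[(ii)] For every $K$ there are an invariant kernel on $\R^{2K}$ and an input law with the following property. Every learner given $K$ independent exact pairs has expected error at least $1/(34\sqrt K)$ at $x=0$, for some admissible invariant equation.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Take $-u''+u=f$ on $\R$. Let $h=1/(2L)$ and $\kappa(y,y')=e^{-|y-y'|/h}$, so that $\|f\|^2=\frac12\int(h^{-1}f^2+hf'^2)$. Divide $[0,1]$ into $2L$ equal intervals. At least $L$ of them contain in their interior none of the points that the rule reads for the zero input. Let $f$ be a tent of height $(3L)^{-1/2}$ on each of $L$ such intervals, and zero elsewhere. Then $\|f\|^2=13/18$ and
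\begin{equation*}
\cG f(0)=\frac12\int e^{-|y|}f(y)\,dy\geq\frac1{8e\sqrt{3L}}\geq\frac1{38\sqrt L}.
\end{equation*}
The rule gives the same answer for $f$ and $-f$.

(ii) Let $n=2K$ and $\kappa(y,y')=n^{-1}\sum_i\cos(y_i-y_i')$. The functions $f_i=n^{-1/2}\cos y_i$ have norm one, and we draw inputs uniformly among them. Let $g(r)=r$ and $\cA=\sum_ia_i\partial_i^2$, with the $a_i$ independent and uniform on $\{1,2\}$. Then $\cG f_i=f_i/(1+a_i)$, so a pair with input $f_i$ reveals only $a_i$.

With probability at least $1/2$, the test index has not occurred in training. On that event the value at $0$ is equally likely to be $1/(2\sqrt n)$ or $1/(3\sqrt n)$, given the data. The expected error, averaged over $(a_i)$, is therefore at least $1/(24\sqrt n)\geq1/(34\sqrt K)$.
\end{proof}

\section{Appendix: The Dictionary of Activation Functions}

\begin{proof}[Proof of Lemma \ref{lem:dict}]
List the real trigonometric system of period $2r_0+2$ as $\tau_1=1,\tau_2,\dots$ in order of frequency. Then $|\tau_j|\leq1$, $|\tau_j'|\leq Cj$ and $|\tau_j''|\leq Cj^2$. The function $\psi(y,\cdot)$ has four derivatives bounded by $C$. Hence
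\begin{equation*}
\psi(y,\cdot)=\sum_{j\geq1}c_j(y)\tau_j,\qquad|c_j(y)|\leq B_1j^{-4},
\end{equation*}
with $c_j$ measurable and $B_1=B_1(\mu,B,R)$.

Put $\eta=(1-\gamma_0)/4$ and $\gamma=\gamma_0+3\eta<1$. Choose an integer $j_0\geq1$ with $B_1j_0^{-2}\leq\eta$. Then $\sum_{j>j_0}j^{-2}<1$ and $\sum_{j>j_0}|c_j|\leq\eta$.

Given $y$, draw $\theta=(\hat c,I,\varsigma)$ as follows.
\begin{itemize}
\item For $j\leq j_0$, round $c_j(y)$ without bias to a neighbouring point $\hat c_j$ of $(\eta/j_0)\mathbb Z$.
\item Independently, let $I=j$ with probability $j^{-2}$ for each $j>j_0$, and let $I=\infty$ otherwise.
\item Given $I=j<\infty$, choose a sign $\varsigma$ with mean $c_j(y)j^4/B_1$. If $I=\infty$, choose a uniform sign.
\end{itemize}
Let $\nu_y$ be the law of $\theta$, and put
\begin{equation*}
\psi_\theta=\sum_{j\leq j_0}\hat c_j\tau_j+\varsigma B_1I^{-2}\tau_I,\qquad\phi_\theta(r)=\int_0^r\psi_\theta(s)\,ds .
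\end{equation*}
The last term of $\psi_\theta$ is read as zero when $I=\infty$. Then $\E\psi_\theta=\psi(y,\cdot)$, so $\E\phi_\theta=\varphi(y,\cdot)$. The discarded tail, the rounding and the added term each change $\psi$ by at most $\eta$, so $|\psi_\theta|\leq\gamma$. The factor $I^{-2}$ makes $\psi'_\theta$ and $\psi''_\theta$ uniformly bounded.

The vector $\hat c$ lies in the finite set $Q$ of grid points with coordinates bounded by $B_1+\eta$. Let $\Theta$ consist of all triples with $\hat c\in Q$ and $|\psi_\theta|\leq\gamma$. Take the product of the uniform law on $Q$, the law of $I$ and the uniform law on signs, and let $\nu_*$ be this product conditioned on $\Theta$. Then $\nu_y\leq2|Q|\,\nu_*$.
\end{proof}

\end{document}
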